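# GENERIC LINEAR CONVERGENCE OF CORRECTIVE GREEDY SCHEMES WITH APPLICATIONS TO THE NEAREST SEPARABLE STATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separable state nearest to a given mixed state is commonly sought by solving a rank-1 problem for the residual, adding the resulting product state, and readjusting the weights. The standard guarantee for this scheme is an error of order $1/k$ after $k$ steps. This paper shows that the generic behavior is much better, provided that the rank-1 problems are solved globally. For every state outside a semialgebraic set of lower dimension, there is a number $M$, depending on the state, such that remembering the last $M$ product states halves the error every $M$ steps. This holds over the complex field, for any number of parties, and indeed on every compact convex semialgebraic set. With unlimited memory, a fixed fraction of the optimal rank-1 gain suffices, and the asymptotic rate is bounded explicitly. On an arbitrary compact convex set, again with unlimited memory, the number of steps needed for accuracy $\epsilon$ is $O(\log(1/\epsilon))$ on average over the target, with a constant that grows rapidly with the dimension.

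**Key words.** entanglement, nearest separable state, greedy rank-1 update, fully corrective Frank–Wolfe method, linear convergence, semialgebraic set

**AMS subject classifications.** 65K05, 90C25, 81P40, 14P10, 52A27

## 1. Introduction.

Many approximation problems are solved by assembling the answer from simple pieces, one piece at a time. Such a method raises two questions: how to find the next piece, and how quickly the assembled pieces approach the solution. For the approximation of a quantum state by separable states, Chu and Lin [8] studied the first question, intending their rank-1 solvers as components of a method for higher rank, several parties, and the complex field. This paper concerns the second question in that general setting. We begin with the necessary background.

**1.1. Separable states.** Consider the system $\mathbb C^{n_1}\otimes\cdots\otimes\mathbb C^{n_q}$ with $q\ge2$ and all $n_i\ge2$, and put
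$$n:=n_1\cdots n_q,\qquad N:=n^2-1,\qquad \ell:=2(n_1+\cdots+n_q).$$
We identify the $n\times n$ Hermitian matrices of unit trace with $\mathbb R^N$, using the Frobenius norm $\|\cdot\|$ and taking $I/n$ as the origin. Let $B$ denote the closed unit ball. The density matrices form a convex body $\Omega$ with $\frac1nB\subset\Omega\subset B$. A product state is a matrix
$$(\mathbf x_1\mathbf x_1^*)\otimes\cdots\otimes(\mathbf x_q\mathbf x_q^*)$$
with unit vectors $\mathbf x_i\in\mathbb C^{n_i}$. The convex hull $\mathscr S$ of the product states is the set of separable states. It is compact. By the Carathéodory and Tarski–Seidenberg theorems, it is also semialgebraic.

**1.2. Approximation.** Given $\rho\in\Omega$, we seek the solution $\sigma^*$ of
$$\min_{\sigma\in\mathscr S}\tfrac12\|\rho-\sigma\|^2.\tag{1.1}$$
The associated rank-1 problem is to maximize a linear functional over the product states. For two parties over the real field, this is the problem for which the power-like and SVD-like iterations of [8] were designed. Both problems are NP-hard [19]. Throughout, we count the rank-1 problems solved and do not estimate the cost of each.

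**1.3. Greedy update.** The outer iteration suggested in [8] keeps $R$ terms, relaxes the trace condition, and replaces each term in turn by the best rank-1 approximation to what the others leave. This alone does not always reach the solution, however large $R$ is.

*Example* 1. Let $P_0=|00\rangle\langle00|$, $P_1=|11\rangle\langle11|$, and $\rho=(1-t)P_0+tP_1$ with $0<t<1/(R+1)$. Start with all $R$ terms equal to $\frac{1-t}RP_0$. Removing one term leaves the target $\frac{1-t}RP_0+tP_1$, whose unique best rank-1 approximation is the term just removed. The iteration never moves, although $\rho$ is separable.

We therefore consider the corrective form of the update, in which each new product state is added to those remembered and all weights are optimized together. This is the method of Frank and Wolfe [15] and Gilbert [17], extended in the manner of Holloway [20]. Methods of this type are used in entanglement computations [6, 9].

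We prove three results about it.

* For almost every $\rho$, a finite memory depending on $\rho$ gives linear convergence from any starting point, if the rank-1 problems are solved exactly (Theorem 3.4).
* With unlimited memory, it suffices that each step attain a fraction $\gamma$ of the best possible gain. For all but a fraction $\delta$ of the states, the error is then asymptotically halved every $((4n)^9/(\gamma\delta))^{\ell}$ steps or faster (Corollary 3.7). For qubit systems and fixed $\gamma,\delta$, this number is $n^{O(\log n)}$.
* With unlimited memory, on any compact convex subset of $B$, the number of steps needed for accuracy $\epsilon$ averages at most $C(N,\gamma)\ln(7/\epsilon)$ over targets in $B$ (Theorem 4.2).

**1.4. Related convergence results.** Linear convergence of greedy schemes is known on polytopes [25] and, for exterior targets, on strongly convex sets [27]. Variants with specially designed steps converge linearly on the set of all density matrices [16]. The set $\mathscr S$ is of none of these kinds.

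The closest results for general dictionaries are those of Flinth, de Gournay, and Weiss [14] and of Bredies et al. [5]. They assume that the optimal residual is maximized at only finitely many extreme points, each nondegenerate. That assumption fails on an open set of two-qubit states, as Example 2 shows. In the other direction, full correction can remain sublinear for as many steps as there are dimensions [29, Theorem 6.1].

Other algorithms have other guarantees. Central cutting plane methods need only polynomially many rank-1 problems [22], and our bounds do not improve on that count. Davis and Jiang [10] designed a first-order method that converges locally and nearly linearly on generic semialgebraic problems. For fixed accuracy, Frobenius separability testing takes polynomial time [2, 23, 28]. Our subject is the classical greedy scheme as the accuracy tends to zero.

We borrow several ideas. The orthogonal splitting in section 3 is the $\mathcal{UV}$-decomposition of [26]. Generic strict complementarity and quadratic growth in semialgebraic optimization are due to [4, 12], and we derive the form that we need. The observation that successive cuts must be separated goes back to Kelley [24]. Lemma 4.1 adapts the economic cap coverings of [1, 13].

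The paper is arranged as follows. Section 2 describes the scheme and shows that a short memory is not enough. Section 3 proves linear convergence for generic targets and estimates its rate. Section 4 treats arbitrary convex sets, with an application to Kelley's method.

## 2. Corrective greedy formulation.

From now on, $K\subset B$ is any nonempty compact convex set and $\rho\in B$. The set $K$ need not have interior points, so the real version of (1.1) is included. Let $\Pi$ be the nearest point projection onto $K$, and define
$$W(p):=p-\Pi(p),\qquad \sigma^*:=\Pi(\rho),\qquad w^*:=W(\rho).$$
The depth of $s\in K$ and the optimal face are
$$d(s):=\langle w^*,\sigma^*-s\rangle\ge0,\qquad F:=\{s\in K\mid d(s)=0\}.$$

Let $h(w):=\max_{s\in K}\langle w,s\rangle$ and $\Phi(p):=\frac12\operatorname{dist}(p,K)^2$. Recall that $\Phi$ is convex and that $\nabla\Phi=W$. We shall use the convex functions
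$$D_w(p):=\Phi(p)+h(w)+\tfrac12\|w\|^2-\langle w,p\rangle.$$
Since $\Phi(p)+\frac12\|w\|^2\ge\langle w,p-\Pi(p)\rangle$, and since $\Phi(w+s)\le\frac12\|w\|^2$ for $s\in K$, they satisfy
$$D_w\ge0,\qquad D_w(w+s)\le h(w)-\langle w,s\rangle\quad\text{for }s\in K.\tag{2.1}$$

### 2.1. Iteration with memory.

Fix a memory $M\in\{1,2,\dots,\infty\}$ and a number $\gamma\in(0,1]$. Given $\sigma_k\in K$, put
$$w_k:=\rho-\sigma_k,\qquad L_k(s):=\langle w_k,s-\sigma_k\rangle,\qquad g_k:=\max_{s\in K}L_k(s).$$
Note that $0\le g_k\le4$. Starting from any $\sigma_0\in K$, we repeat the steps
$$\begin{cases}\text{choose } s_k\in K \text{ with } L_k(s_k)\ge\gamma g_k,\\ \text{choose a compact convex } K_{k+1}\subset K \text{ containing } \sigma_k \text{ and all } s_i \text{ with } k-M<i\le k,\\ \text{let } \sigma_{k+1} \text{ be the point of } K_{k+1} \text{ nearest to } \rho.\end{cases}\tag{2.2}$$
Any sequence obtained in this way is called a run.

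When $K=\mathscr S$, the first line is the rank-1 problem. For $K_{k+1}$ we may take the convex hull of the last $M$ product states and of at most $N+1$ product states that represent $\sigma_k$. The last line is then a least squares problem for at most $N+1+M$ weights. Any further product states, such as those found by a local solver, may be included in $K_{k+1}$.

The optimality of $\sigma_k$ in $K_k$ gives
$$L_k(s_i)\le0\qquad\text{for } k-M\le i<k.\tag{2.3}$$
We measure progress by
$$e_k:=\tfrac12\|\rho-\sigma_k\|^2-\tfrac12\|\rho-\sigma^*\|^2,\qquad r_k:=\sigma^*-\sigma_k=w_k-w^*.$$

**LEMMA 2.1.** *There are numbers $b_k\in[e_k,2e_k]$ such that*
$$L_k(s)=b_k+\langle r_k,s-\sigma^*\rangle-d(s)\qquad\text{for } s\in K.\tag{2.4}$$
*Moreover,*
$$\|r_k\|^2\le2e_k,\qquad e_k\le g_k\le2e_k+2\sqrt{2e_k},\tag{2.5}$$
$$e_k-e_{k+1}\ge\max\left\{\tfrac12\|\sigma_{k+1}-\sigma_k\|^2,\ \tfrac18\gamma^2g_k^2\right\}.\tag{2.6}$$
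*In particular, $e_k$ decreases to zero.*

*Proof.* Expansion gives $e_k=\frac12\|r_k\|^2+d(\sigma_k)$, and it gives (2.4) with $b_k=\|r_k\|^2+d(\sigma_k)$. The bounds on $g_k$ follow from (2.4), by taking $s=\sigma^*$ and by using $\|s-\sigma^*\|\le2$, respectively.

The first bound in (2.6) holds because $\sigma_k\in K_{k+1}$ and $\sigma_{k+1}$ is the projection of $\rho$ onto that set. For the second, compare $\sigma_{k+1}$ with $\sigma_k+t(s_k-\sigma_k)$, where $t=\gamma g_k/4$. The decrease is at least $t\gamma g_k-2t^2$. ∎

By (2.5), linear convergence of $e_k$ implies linear convergence of both $\sigma_k$ and the error certificate $g_k$.

### 2.2. Effect of a short memory.

The following adaptation of an argument of Canon and Cullum [7] shows that some hypothesis on $M$ is needed.

**LEMMA 2.2.** *Let $K=\mathscr S$ and $M<\infty$. Suppose that each $s_k$ is a product state and that each $K_{k+1}$ is the smallest set allowed in* (2.2). *If $d(\sigma_0)>0$ and $\sigma_0$ is nearer to $\rho$ than every mixture of $M$ product states, then $e_k$ is not $O(k^{-1-\delta})$ for any $\delta>0$.*

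*Proof.* Write $\sigma_{k+1}=(1-t_k)\sigma_k+t_kz_k$, where $z_k$ is a mixture of $M$ product states. Compactness and the monotonicity of $e_k$ give $t_k<1$ and $\|z_k-\sigma_k\|\ge c>0$. By (2.6), $c^2t_k^2\le2(e_k-e_{k+1})$.

If $e_k=O(k^{-1-\delta})$, the Cauchy–Schwarz inequality on the blocks $2^j\le k<2^{j+1}$ gives $\sum t_k<\infty$. Then $e_k\ge d(\sigma_k)\ge d(\sigma_0)\prod_{i<k}(1-t_i)$ stays away from zero, which is a contradiction. ∎

*Example* 2. Take two qubits and let $\rho_t=t|\Phi^+\rangle\langle\Phi^+|+(1-t)I/4$, where $|\Phi^+\rangle$ is a Bell state. The entangled state $\rho_{1/2}$ has squared distance $3/16$ from the interior point $I/4$ of $\mathscr S$, and squared distance at least $11/16$ from every product state. Thus Lemma 2.2 applies, with $M=1$ and $\sigma_0=I/4$, to all $\rho$ near $\rho_{1/2}$.

For these states, $\sigma^*$ is near $\Pi(\rho_{1/2})=\rho_{1/3}$. There the boundary of $\mathscr S$ consists of states whose partial transpose has a simple zero eigenvalue [21]. If $\boldsymbol\psi$ is the corresponding null vector for $\sigma^*$, then $F$ contains every product state with $\mathbf x_1\otimes\overline{\mathbf x}_2\perp\boldsymbol\psi$. The optimal face therefore has a continuum of extreme points.

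## 3. Generic targets.

The relation (2.3) forces each new point $s_k$ to differ from those remembered. We shall find a magnification under which these points remain bounded while their mutual distances stay above a constant. Only a bounded number of them can then occur at each scale.

### 3.1. Local geometry.

**DEFINITION 3.1.** *We say that $\rho$ satisfies Condition* G *if, in a neighborhood of $\rho$, the map $W$ is continuously differentiable and its derivative has constant rank.*

If $K$ is semialgebraic, then so is $W$. By $C^1$ cell decomposition [11, Chapter 7], refined according to the rank of the derivative, Condition G then holds outside a semialgebraic set of dimension less than $N$.

Under Condition G, the matrix $Q:=W'(\rho)$ is the Hessian of $\Phi$, so it is symmetric and positive semidefinite. Let $V:=\ker Q$ and $U:=V^\perp$. Superscripts $U$ and $V$ denote orthogonal components. We also put $y_k:=s_k-\sigma^*$ and define, for any $\rho$, the margin
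$$\eta=\eta(\rho):=\max\{t\in[0,1]\mid \sigma^*-t(F-\sigma^*)\subset F\}.$$

**LEMMA 3.2.** *Under Condition* G, *the set $F-\sigma^*$ is a neighborhood of the origin in $V$, so that $\eta>0$. There are Euclidean norms $|\cdot|$ on $U$ and $V$, with dual norms $|\cdot|_*$, and a number $\bar e>0$, all depending only on $K$ and $\rho$, such that $e_k\le\bar e$ implies*
$$|r_k^V|_*\le g_k,\qquad |r_k^U|_*^2\le4g_k,\tag{3.1}$$
$$|y_k^V|\le2\sqrt N/\eta,\qquad |y_k^U|^2\le8d(s_k)/\eta,\tag{3.2}$$
$$d(s_k)\le\Lambda_0g_k,\qquad\text{where }\Lambda_0:=40\sqrt N/\eta.\tag{3.3}$$

*Proof.* The fiber $W^{-1}(w^*)$ equals $w^*+F$. By the constant rank theorem, this fiber is, near $\rho$, a submanifold with tangent space $V$ at $\rho$. Being convex, it lies in $\rho+V$. Comparing dimensions, we see that it contains a neighborhood of $\rho$ in $\rho+V$. This proves the first assertion.

The symmetric body $(F-\sigma^*)\cap(\sigma^*-F)$ contains $\eta(F-\sigma^*)$. By John's theorem, there is a Euclidean norm on $V$ whose unit ball $B_V$ satisfies
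$$B_V\subset F-\sigma^*\subset(\sqrt N/\eta)B_V.$$
On $U$, put $|\xi|^2:=\langle Q\xi,\xi\rangle$.

Consider
$$\Gamma(\xi):=D_{w^*}(\rho+\xi)=\Phi(\rho+\xi)-\Phi(\rho)-\langle w^*,\xi\rangle.$$
Both $\Gamma$ and its gradient vanish near the origin of $V$. Taylor's formula on the segment from $\xi^V$ to $\xi$ therefore gives
$$\tfrac14|\xi^U|^2\le\Gamma(\xi)\le\tfrac34|\xi^U|^2\qquad\text{for all small }\xi.\tag{3.4}$$

By (2.1), $D_{w_k}(\rho)\le g_k$. Hence, for every $\xi$,
$$0\le D_{w_k}(\rho+\xi)\le g_k+\Gamma(\xi)-\langle r_k,\xi\rangle.$$
Taking $\xi\in B_V$, where $\Gamma$ vanishes, proves the first part of (3.1). Taking $\xi=(Q|_U)^{-1}r_k^U$, which is small when $e_k$ is small, proves the second.

Since $L_k(s_k)\ge0$, (2.4) gives $d(s_k)\le2e_k+2\|r_k\|$. Let $f$ be the point of $F$ nearest to $s_k$. By compactness, $s_k-f$ is uniformly small when $\bar e$ is small. This proves the first part of (3.2).

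With $\beta:=\eta/(1+\eta)\ge\eta/2$, the point
$$z:=\sigma^*+\beta(s_k-f)=\beta s_k+(1-\beta)\big(\sigma^*-\eta(f-\sigma^*)\big)$$
lies in $K$ and has depth $\beta d(s_k)$. By (3.4) and (2.1),
$$\tfrac14\beta^2|y_k^U|^2\le\Gamma(z-\sigma^*)\le\beta d(s_k),$$
which completes (3.2).

Finally, $L_k(s_k)\ge0$ and the bounds just proved yield
$$d(s_k)\le2g_k+\sqrt{\frac{32g_kd(s_k)}\eta}+\frac{2\sqrt N}\eta g_k\le\frac{d(s_k)}2+\frac{20\sqrt N}\eta g_k.$$
This is (3.3). ∎

### 3.2. Convergence analysis.

Given $\Lambda\ge\Lambda_0$ and $\tau>0$, we say that step $k$ has scale $\tau$ if
$$e_k\le\bar e,\qquad \tau\le2g_k,\qquad d(s_k)\le\Lambda\tau.\tag{3.5}$$
A step may have many scales. The point of the next lemma is that its bound does not depend on $\tau$.

**LEMMA 3.3.** *Assume Condition* G, *and let $m\ge8\Lambda\sqrt{N+1}/\gamma$ be an integer. A set of steps of a common scale, any two of whose indices differ by at most $M$, has at most $m^{N+1}$ members. If $K=\mathscr S$ and the $s_k$ are product states, it also has at most $(11n^2m)^\ell$ members.*

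*Proof.* Let $\tau$ be the common scale. Define the affine map
$$\Psi(s):=\left((s-\sigma^*)^V,\ \frac{(s-\sigma^*)^U}{\sqrt\tau},\ \frac{d(s)}\tau\right)\in\mathbb R^{N+1},$$
written in coordinates that are orthonormal for the norms $|\cdot|$. By (3.2) and (3.5), each step in the set has $\Psi(s_k)\in[-\Lambda,\Lambda]^{N+1}$.

For two such steps $i<k$, the relations (2.3), (2.4), and (3.1) give
$$\begin{aligned}\gamma g_k\le L_k(s_k)-L_k(s_i)&\le\big(|r_k^V|_*^2+\tau|r_k^U|_*^2+\tau^2\big)^{1/2}\,|\Psi(s_k)-\Psi(s_i)|\\&\le\sqrt{13}\,g_k\,|\Psi(s_k)-\Psi(s_i)|.\end{aligned}$$
The images are thus more than $\gamma/4$ apart. Divide the cube into $m^{N+1}$ congruent closed subcubes. Each has diameter at most $\gamma/4$ and so contains at most one image. This proves the first bound.

For the second bound we use Warren's theorem in the form of [18, Corollary 2.1]: if $j\ge\ell$, then $j$ real polynomials of degree at most $t$ in $\ell$ variables take at most $(8\mathrm e\,tj/\ell)^\ell$ sign vectors in $\{-,0,+\}^j$.

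On product states, the coordinates of $\Psi$ are polynomials of degree at most $2q$ in the $\ell$ real coordinates of $\mathbf x_1,\dots,\mathbf x_q$. Subtract from each coordinate the left endpoints of the $m$ grid intervals. This gives $n^2m\ge\ell$ polynomials. Two images with the same sign vector lie in a common subcube, so distinct steps have distinct sign vectors. Since $\ell\ge4q$ and $4\mathrm e<11$, the bound follows. ∎

With a finite memory, one difficulty remains. While $e_k$ stays near a value $e$, the quantity $g_k$ may range from about $e$ to about $\sqrt e$. This range contains more and more dyadic scales as $e\to0$. We now show that a bounded number of scales suffices nevertheless.

**THEOREM 3.4.** *Suppose that $K$ is semialgebraic and that $\rho$ satisfies Condition* G. *Then there is an integer $M^*=M^*(K,\rho)$ such that every run with $\gamma=1$ and $M\ge M^*$ satisfies*
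$$e_{k+M^*}\le\tfrac12e_k\qquad\text{for all }k\ge0.$$
*In particular, this holds for problem* (1.1) *for all states outside a semialgebraic set of lower dimension.*

*Proof.* The functions $d$ and $\operatorname{dist}(\cdot,F)$ are continuous and semialgebraic on the compact set $K$, and they have the same zeros. By the Łojasiewicz inequality [3, Corollary 2.6.7], $\operatorname{dist}(s,F)\le c\,d(s)^\alpha$ on $K$ for some $c,\alpha>0$.

Let $e_k\le\bar e$, and let $f$ be the point of $F$ nearest to $s_k$. Since $\gamma=1$, we have $L_k(s_k)\ge L_k(f)$. By (2.4), (2.5), and Lemma 3.2,
$$d(s_k)\le\langle r_k,s_k-f\rangle=\langle r_k^U,y_k^U\rangle+\langle r_k^V,s_k-f\rangle\le c_1\sqrt{e_kd(s_k)}+c_1g_kd(s_k)^\alpha.$$
Together with (3.3), this gives
$$d(s_k)\le c_2\big(e_k+g_k^{1+\alpha}\big).\tag{3.6}$$
The constants depend only on $K$ and $\rho$. By (2.5), we may decrease $\bar e$ so that $\bar e<1$ and so that $g_k\le e_k^{1/3}$ whenever $e_k\le\bar e$.

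Take $\Lambda:=\max\{\Lambda_0,2c_2\}$ and the corresponding $m$ from Lemma 3.3. Choose integers $J$ and $M^*$ with
$$(1+\alpha)^J\ge3,\qquad M^*\ge\max\{Jm^{N+1},\,16/\bar e\}.$$
Fix $k_0$, put $e:=e_{k_0}$, and suppose that $e_{k_0+M^*}>e/2$. Then $e/2<e_k\le e$ for $k_0\le k\le k_0+M^*$.

If $e>\bar e$, then by (2.5) and (2.6) each of these steps lowers the error by at least $e\bar e/32$. This is impossible because $M^*\ge16/\bar e$.

Hence $e\le\bar e$. Consider the increasing scales
$$\tau_j:=e^{(1+\alpha)^{-j}},\qquad j=0,\dots,J.$$
Each of our steps has $g_k\le e^{1/3}\le\tau_J$. Let $j\in\{0,\dots,J-1\}$ be the least index with $g_k\le\tau_{j+1}$. Then (3.6) gives $d(s_k)\le2c_2\tau_j$. We also have $\tau_j\le2g_k$. Indeed, $\tau_0=e<2e_k\le2g_k$, while $\tau_j<g_k$ if $j\ge1$.

Each of the $M^*+1$ steps therefore has one of the scales $\tau_0,\dots,\tau_{J-1}$. Lemma 3.3 allows only $Jm^{N+1}$ such steps, which is a contradiction. ∎

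The value of $M^*$ need not be known. If the memory grows without bound, however slowly, the theorem applies from some step onward. With unlimited memory we can also dispense with exact rank-1 solutions and with the semialgebraic structure.

**THEOREM 3.5.** *Suppose that $\rho$ satisfies Condition* G, *and let $m:=\lceil320(N+1)/(\gamma\eta)\rceil$. Then every run with $M=\infty$ satisfies*
$$e_k=O(2^{-k/M_0}),\qquad M_0:=m^{N+1}.$$
*If $K=\mathscr S$ and the $s_k$ are product states, the same holds with $M_0:=(11n^2m)^\ell$.*

*Proof.* Take $\Lambda=\Lambda_0$, and choose $k_0$ with $e_{k_0}\le\bar e$. By (3.3), a step $k\ge k_0$ with $\tau/2<g_k\le\tau$ has scale $\tau$. By Lemma 3.3, at most $jM_0$ steps $k\ge k_0$ have $g_k>2^{2-j}$. Since $e_k\le g_k$ and $e_k$ is monotone, $e_{k_0+jM_0}\le2^{2-j}$. ∎

### 3.3. Size of the margin.

The rate in Theorem 3.5 depends on the target only through $\eta$. It turns out that $\eta$ is seldom less than an inverse polynomial in the dimension, however complicated the faces of $K$ may be.

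**LEMMA 3.6.** *Let $K$ be semialgebraic, let $\Omega'$ be a convex body with $aB\subset\Omega'\subset B$ and $a>0$, and let $0<\delta<1$. If $\rho$ is uniformly distributed in $\Omega'$, then*
$$\eta(\rho)\ge\frac{a\delta}{6N^2}$$
*with probability at least $1-\delta$.*

*Proof.* Let $F_w$ be the set of maximizers of $\langle w,\cdot\rangle$ on $K$. By John's theorem, there is a point $\chi(w)$ with
$$\chi(w)+\tfrac1{2N}(F_w-F_w)\subset F_w.$$
By definable choice [11, Chapter 6], we may take $\chi$ to be semialgebraic. Put $t:=a\delta/(3N)$ and
$$\Theta(p):=W(p)+(1-t)\Pi(p)+t\chi(W(p)).$$
This map contracts each fiber $W^{-1}(w)=w+F_w$ into itself, so it is injective. It moves each point by at most $2t$. With $w=W(p)$, convexity gives $\Pi(\Theta(p))+\frac t{2N}(F_w-F_w)\subset F_w$. Every point in the image of $\Theta$ therefore has margin at least $t/(2N)$.

On an open set of full measure, Condition G holds and $\chi\circ W$ is continuously differentiable. At a point of this set, let $Q=W'$ and $X=(\chi\circ W)'$. Then
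$$\Theta'=(1-t)I+tQ+tX.$$
Since $W$ is locally constant along $V=\ker Q$, the derivative $\Theta'$ acts on $V$ as $(1-t)I$.

The inequality $\langle w-w',\chi(w)-\chi(w')\rangle\ge0$ implies $\langle Q\xi,X\xi\rangle\ge0$. Hence
$$\langle Q\xi,\Theta'\xi\rangle\ge(1-t)\langle Q\xi,\xi\rangle.$$
Thus the map induced by $\Theta'$ on $\mathbb R^N/V$ has all singular values at least $1-t$ in the inner product defined by $Q$. We conclude that $|\det\Theta'|\ge(1-t)^N$.

Finally, $\Theta$ maps $(1-2t/a)\Omega'$ into $\Omega'$. By the change of variables formula, the image occupies a fraction at least
$$(1-t)^N(1-2t/a)^N\ge1-3Nt/a=1-\delta$$
of $\Omega'$. ∎

**COROLLARY 3.7.** *Let $K=\mathscr S$, and let $\rho$ be uniformly distributed over the density matrices. With probability at least $1-\delta$, every run with $M=\infty$ and product states $s_k$ satisfies*
$$e_k=O(2^{-k/M_0}),\qquad M_0=\left(\frac{(4n)^9}{\gamma\delta}\right)^{\ell}.$$
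*The implied constant may depend on $\rho$ and $\gamma$.*

*Proof.* Lemma 3.6 with $a=1/n$ gives $\eta\ge\delta/(6n^5)$. In Theorem 3.5 we then have $m\le1921n^7/(\gamma\delta)$, and $11\cdot1921<4^9$. ∎

The exponent here is the number of real parameters in a single product state, rather than the dimension of the state space. For qubits it is $\ell=4\log_2n$.

## 4. Arbitrary convex sets.

The estimates so far contain constants that depend on the target. We now give an estimate that holds from the first step and is uniform over all sets $K$, at the price of averaging over $\rho$.

### 4.1. A covering lemma.

Let $\mathscr D$ be a family of continuous convex functions on $3B$, each with minimum zero, such that the difference of any two is affine. Fix $\tau>0$ and $\gamma\in(0,1]$. A sequence of pairs $(D_k,p_k)\in\mathscr D\times3B$ is called a chain at $\rho$ if
$$D_k(\rho)\le\tau,\qquad D_k(p_k)\le\tau,\qquad (D_k-D_i)(p_i)\ge\gamma\tau/2\quad\text{for }i<k.\tag{4.1}$$

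**LEMMA 4.1.** *There is a measurable function $\nu:3B\to[0,\infty]$ such that every chain at $\rho$ has length at most $\nu(\rho)$, and*
$$\int_{3B}\nu\le\left(\frac{5472N^4}\gamma\right)^{N+1}\operatorname{vol}(3B).$$

*Proof.* Write $S(D,t):=\{p\in3B\mid D(p)\le t\}$. By John's theorem, there is an ellipsoid $\mathcal E_D$ with
$$\mathcal E_D\subset S(D,\tau)\subset N\mathcal E_D,$$
where ellipsoids are dilated about their centers. Choose a maximal subfamily $\mathscr D'$ for which the ellipsoids $\frac12\mathcal E_D$ are pairwise disjoint. This subfamily is countable. Assign to every $D\in\mathscr D$ some $D'\in\mathscr D'$ such that $\frac12\mathcal E_D$ meets $\frac12\mathcal E_{D'}$.

In coordinates $z$ for which $\mathcal E_{D'}$ is the unit ball, write $D-D'=a_0+\langle\mathbf a,z\rangle$. This function is at least $-\tau$ on $\mathcal E_{D'}$, and it is at most $\tau$ at some point of $\frac12\mathcal E_{D'}$. Therefore $a_0-\|\mathbf a\|\ge-\tau$ and $a_0-\frac12\|\mathbf a\|\le\tau$, which give
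$$\|\mathbf a\|\le4\tau,\qquad |a_0|\le3\tau.\tag{4.2}$$

Exchanging the roles of $D$ and $D'$, we find that $D'-D\le(3+4N)\tau$ on $N\mathcal E_D$. Consequently,
$$S(D,\tau)\subset S(D',8N\tau)\subset16N^2\mathcal E_{D'}.\tag{4.3}$$
The second inclusion holds because, by convexity, $S(D',8N\tau)$ lies in the dilate of $S(D',\tau)$ by the factor $8N$ about a zero of $D'$.

Consider the members of a chain that are assigned to the same $D'$. By (4.3), their points $p_i$ have $\|z\|\le16N^2$. By (4.1), their coefficient vectors $(a_0,\mathbf a)$ are then at least $\gamma\tau/(34N^2)$ apart. By (4.2), these vectors lie in a ball of radius $5\tau$. Comparing volumes, there are at most $(342N^2/\gamma)^{N+1}$ of them. By (4.3), there are none unless $\rho\in16N^2\mathcal E_{D'}$.

We may therefore take
$$\nu:=\left(\frac{342N^2}\gamma\right)^{N+1}\sum_{D'\in\mathscr D'}\mathbf 1_{S(D',8N\tau)},$$
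since (4.3) in fact places $\rho$ in $S(D',8N\tau)$. The dilation used above shows that
$$\operatorname{vol}S(D',8N\tau)\le(8N)^N\operatorname{vol}(N\mathcal E_{D'})=(16N^2)^N\operatorname{vol}(\tfrac12\mathcal E_{D'}).$$
The ellipsoids $\frac12\mathcal E_{D'}$ are disjoint subsets of $3B$, so the estimate follows. ∎

### 4.2. Convergence analysis.

**THEOREM 4.2.** *Let $K\subset B$ be any nonempty compact convex set, and let $0<\epsilon\le1$. There is a measurable function $T_\epsilon$ on $B$ such that every run with target $\rho$ and $M=\infty$ has at most $T_\epsilon(\rho)$ steps with $g_k>\epsilon$, and*
$$\frac1{\operatorname{vol}B}\int_BT_\epsilon\le\frac{(12N)^{4(N+1)}}{\gamma^{N+2}}\,\ln\frac7\epsilon.\tag{4.4}$$
*In particular, $e_k\le\epsilon$ for $k\ge T_\epsilon(\rho)$. Moreover, for almost every $\rho\in B$, every such run satisfies $e_k\le\exp(-k/\ln^2k)$ for all large $k$.*

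*Proof.* Take $\mathscr D=\{D_w\mid\|w\|\le2\}$. By (2.1), each member has a zero in $3B$. Put $p_k:=w_k+s_k\in3B$. Again by (2.1), both $D_{w_k}(\rho)$ and $D_{w_k}(p_k)$ are at most $g_k$. For $i<k$, expansion and (2.3) give
$$\begin{aligned}(D_{w_k}-D_{w_i})(p_i)&=\big(g_k-L_k(s_i)\big)-\big(g_i-L_i(s_i)\big)+\tfrac12\|w_k-w_i\|^2\\&\ge g_k-(1-\gamma)g_i.\end{aligned}$$
The steps with $(1-\gamma/2)\tau<g_k\le\tau$ therefore form a chain at $\rho$.

At most $(2/\gamma)\ln(7/\epsilon)$ intervals of this form are needed to cover $(\epsilon,4]$. Let $T_\epsilon$ be the sum of the corresponding functions $\nu$. Since $\operatorname{vol}(3B)=3^N\operatorname{vol}B$ and $3\cdot5472<12^4$, we obtain (4.4).

For the last assertion, put $\epsilon_j:=\exp(-2^j)$. By (4.4), the function $\sum_{j\ge1}T_{\epsilon_j}/(2^jj^2)$ is integrable. Hence $T_{\epsilon_j}(\rho)=o(2^jj^2)$ for almost every $\rho$. If $j$ is the least index with $2^j\ge k/\ln^2k$, then $2^jj^2=O(k)$. Thus $T_{\epsilon_j}(\rho)\le k$ for large $k$, and $e_k\le\epsilon_j$. ∎

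The same lemma applies to Kelley's method [24]. Let $\varphi$ be convex and 1-Lipschitz on $\mathbb R^N$, and consider minimizing $\varphi-\langle\rho,\cdot\rangle$ over a nonempty compact convex set $C\subset B$. Starting from $w_0\in C$, the method picks subgradients $s_i\in\partial\varphi(w_i)$ and forms the model
$$\varphi_k(w):=\max_{i<k}\{\varphi(w_i)+\langle s_i,w-w_i\rangle\}.$$
It then takes $w_k$ to be a minimizer of $\varphi_k-\langle\rho,\cdot\rangle$ on $C$. The gap $g_k:=\varphi(w_k)-\varphi_k(w_k)$ lies in $[0,4]$ and bounds the objective error at $w_k$.

**COROLLARY 4.3.** *In this setting, the number of steps $k\ge1$ with $g_k>\epsilon$ is bounded by a function $T_\epsilon(\rho)$ that satisfies* (4.4) *with $\gamma=1$.*

*Proof.* For $w\in C$, now let
$$D_w(p):=\varphi(w)-\langle p,w\rangle-\min_C(\varphi-\langle p,\cdot\rangle).$$
This function vanishes at any subgradient of $\varphi$ at $w$, and $D_{w_k}(\rho)\le g_k$.

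By the optimality of $w_k$, there is $\sigma_k\in\partial\varphi_k(w_k)\subset B$ such that $\rho-\sigma_k$ lies in the normal cone of $C$ at $w_k$. Put $p_k:=s_k+\rho-\sigma_k\in3B$. Then $D_{w_k}(p_k)=0$. For $1\le i<k$,
$$D_{w_k}(p_i)\ge\varphi(w_k)-\varphi(w_i)-\langle s_i,w_k-w_i\rangle\ge g_k.$$
The counting in the proof of Theorem 4.2 now applies. ∎

## 5. Conclusion.

When the rank-1 problems are solved globally, the corrective greedy scheme with a sufficiently large finite memory converges linearly to the nearest separable state for almost every state. This holds for any number of parties over the complex field, and it does not require the optimal face to have finitely many extreme points. A memory that is too short can give sublinear convergence on an open set of states.

These results have limitations. The local iterations of [8] are not guaranteed to attain a fixed fraction of the optimal gain, so the hardness of the problem remains in the rank-1 step. Our bounds on the memory and on the rate are large, and we do not claim that they are sharp. We do not know whether a memory polynomial in $n$ suffices for generic states. Nor do we know whether the logarithmic factor in the last assertion of Theorem 4.2 can be removed.
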